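# Sparse partial least squares regression converges at the square root of the minimax rate in the worst case

Claude

*Autonomous unpublished manuscript*

**Summary.** Chun and Keleş introduced sparse partial least squares after showing that ordinary partial least squares is inconsistent in high dimensions. Their algorithm uses one counter for both the number of selection steps and the number of latent components. We ask what this coupling costs. Let $r=s\log(p)/n$ be the optimal squared error for $s$ relevant variables among $p$. For Gaussian predictors with bounded condition number, we show that the algorithm is consistent whenever $r\to0$, and that it attains the rate $r$ when the number of latent factors is bounded. However, its worst-case error grows exponentially with the number of factors until it reaches $\sqrt r$. This happens even with one relevant variable, with the best number of components and with the best threshold from any fixed grid. The order $\sqrt r$ is exact when $\log p\geqslant(\log n)^4$. The cause is that the algorithm mistakes its own shrinkage bias for signal, which can double the active set at every step. Adding logarithmically many components to each fit restores the rate $r$.

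*Keywords*: Conjugate gradients; Greedy algorithms; Haar basis; Minimax rate; Partial least squares; Sparsity; Variable selection

## 1. Introduction

Partial least squares (PLS) is a standard tool for regression with many correlated predictors. Chun and Keleş (2010) showed that, in a latent factor model, it is inconsistent when $p/n$ has a positive limit, and they proposed sparse partial least squares (SPLS) as a remedy. At its $k$th step, SPLS selects every variable whose absolute covariance with the residual exceeds a fraction $\eta$ of the largest one. It then fits PLS with exactly $k$ components to all variables selected so far.

A further component can therefore be obtained only through a further round of selection, and that round is driven by the residual of an unfinished fit. We ask whether this coupling has a statistical price. We find that it replaces the optimal rate by its square root, and that the loss is governed by the number of latent factors.

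Existing theory does not cover the question. Zhu and Su (2020) noted that the properties of SPLS were largely unknown, and proved consistency and an oracle property for a different, envelope-based, estimator. Castelli *et al.* (2023) obtained a lasso-type bound for sparse PLS with one component. Their bound contains a bias term that need not vanish, and it measures sparsity on the covariances between the predictors and the response. Cook and Forzani (2019) and Castelli *et al.* (2024) allowed several components but no selection.

In signal processing, Blumensath and Davies (2009) combined the same relative threshold with conjugate gradient updates; see also Hernández and Vera (2013). Greedy methods that add one variable at a time and refit by least squares need only $O(s)$ steps under restricted isometry conditions (Zhang, 2011; Foucart, 2013; Cohen *et al.*, 2017). Our upper bounds extend that principle to batches of uncontrolled size and to inexact fits. They also use the $l_1$-argument that is familiar from greedy approximation (Barron *et al.*, 2008). The slow rate lower bounds of Zhang *et al.* (2017) for penalized estimators rely on ill-conditioned designs, whereas ours has condition number below 34. To our knowledge, neither upper nor lower rates were available for the SPLS algorithm with several components.

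Section 2 describes the algorithm and the model. Section 3 gives the upper and lower bounds, together with the design that explains them. Section 4 shows how to remove the loss, and Section 5 discusses the scope of the results. The theorems are proved in Appendix A.

## 2. Sparse partial least squares regression

### 2.1. Description of the algorithm

Let $X\in\mathbb R^{n\times p}$, $Y\in\mathbb R^n$ and $\hat\Sigma=X^{\mathrm T}X/n$. For an index set $A$, we write $X_A$ for the corresponding columns and $\hat\Sigma_A$ for the principal submatrix. Vectors on $A$ are extended by 0, and $\|\cdot\|$ is the Euclidean or the operator norm.

The *PLS fit on $A$ with $k$ components* minimizes $F(v)=\|Y-Xv\|^2/n$ over the Krylov space

$$\mathrm{span}(z,\hat\Sigma_Az,\ldots,\hat\Sigma_A^{k-1}z),\qquad z=X_A^{\mathrm T}Y/n$$

(Helland, 1990). This space lies in the row space of $X_A$, so the minimizer is unique. For $k\geqslant|A|$ it is a least squares fit on $A$.

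For a univariate response and $\eta\in[0,1)$, the SPLS–NIPALS algorithm with soft thresholding (Chun and Keleş (2010), Section 4) is as follows.

*Step 1*: set $A_0=\emptyset$ and $\hat\beta_0=0$.

*Step 2*: for $k=0,1,\ldots$,

(a) compute $\hat g_k=X^{\mathrm T}(Y-X\hat\beta_k)/n$ and $G_k=\|\hat g_k\|_\infty$,

(b) set $A_{k+1}=A_k\cup\{j:|\hat g_{k,j}|>\eta G_k\}$ and

(c) let $\hat\beta_{k+1}$ be the PLS fit on $A_{k+1}$ with $k+1$ components.

The estimator is $\hat\beta_K$, where $K$ and $\eta$ are usually chosen by cross-validation over a grid.

The original description retains a variable only while its coefficient is non-zero. This is almost surely the same rule when the data have a density. Indeed, for fixed $A$ and $k$ the fit is almost everywhere a non-zero rational function of the data, and by permutation symmetry none of its co-ordinates vanishes identically.

For $\tau>0$, let $K(\tau)$ be the first $k$ with $G_k\leqslant\tau$. This index is finite. The active set is eventually constant, $\hat g_k$ eventually vanishes on it, and $G_k>0$ would then bring in a new variable.

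### 2.2. Model assumptions

*Assumption 1.* The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, and the eigenvalues of $\Sigma$ lie in $[1,L]$ for a constant $L$. Moreover $Y=X\beta+f$, where $f\sim\mathcal N(0,I_n)$ is independent of $X$ and $\|\beta\|\leqslant1$.

*Condition 1.* At most $s$ entries of $\beta$ are non-zero, and $\mathrm{rank}(\Sigma-I_p)\leqslant m$.

The rank condition is the factor model of Chun and Keleş (2010), with $m$ factors and unit error variance. It is no restriction when $m=p$. All quantities other than $L$ may depend on $n$. We put

$$\lambda=\sqrt{\log(p)/n},\qquad r=s\lambda^2,$$

and we assume throughout that $s\geqslant1$, $p\to\infty$ and $r\to0$.

The minimax squared error for $s$-sparse vectors is of order $s\log(p/s)/n$ (Raskutti *et al.*, 2011). For $p\geqslant n^2$ this is of order $r$, a rate which the lasso attains (Bickel *et al.*, 2009). We state our results for $\|\hat\beta_K-\beta\|^2$. The excess prediction error differs from it by a factor of at most $L$.

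## 3. Asymptotic properties of sparse partial least squares regression

### 3.1. Consistency and upper bounds

We first show that SPLS does remove the inconsistency that motivated it.

*Theorem 1.* Let assumption 1 hold and fix $\eta_0\in(0,1)$. There is a constant $C=C(L,\eta_0)$ such that, with probability tending to 1, simultaneously for all $\eta\in[\eta_0,1)$,

(a) if $\|\beta\|_1\leqslant\sqrt s$, then $\min_{K\geqslant0}\|\hat\beta_K-\beta\|^2\leqslant C\sqrt{r\log(1/r)}$,

(b) if $\|\beta\|_1\leqslant\sqrt s$ and $\log p\geqslant(\log n)^4$, then $\min_{K\geqslant0}\|\hat\beta_K-\beta\|^2\leqslant C\sqrt r$, and

(c) if condition 1 holds, then $\min_{K\geqslant0}\|\hat\beta_K-\beta\|^2\leqslant C^{m+1}r$.

Condition 1 implies that $\|\beta\|_1\leqslant\sqrt s$, so parts (a) and (b) apply to sparse vectors for any number of factors. We need no incoherence condition, no lower bound on the non-zero coefficients and no assumption on the Krylov spaces. Each bound, when it is below 1, is achieved by a stopping rule $K(\tau)$ that is given in the proof.

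### 3.2. A lower bound

Parts (a) and (b) of theorem 1 give only a square-root rate, and the constant in part (c) is exponential in $m$. Both features are real.

*Theorem 2.* For every finite set $\mathcal H\subset[0,1)$ there are constants $a,c>0$ with the following property. If $p\geqslant n^a$ and $m\geqslant2$, then there are $\Sigma$ and $\beta$, satisfying condition 1 and assumption 1 with $L=34$, such that with probability tending to 1, for all $\eta\in\mathcal H$,

(a) $\min_{K\geqslant0}\|\hat\beta_K-\beta\|^2\geqslant c\min(2^mr,\sqrt r)$ and

(b) $\|\hat\beta_K-\beta\|^2\geqslant s\|\beta\|^2/(4|A_K|)$ for every $K\geqslant1$.

The theorem covers every rule for choosing $K$ and $\eta\in\mathcal H$, including cross-validation and a rule that knows $\beta$. For a grid of positive thresholds and $\log p\geqslant(\log n)^4$, theorems 1 and 2 place the worst-case error of optimally tuned SPLS between constant multiples of

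$$\min(2^mr,\sqrt r)\qquad\text{and}\qquad\min(C^mr,\sqrt r).$$

Thus SPLS is rate optimal if and only if the number of factors stays bounded. Its rate is exactly $\sqrt r$ once $m\geqslant\frac12\log_2(1/r)$. Since $\sqrt r$ is the minimax rate over the $l_1$-ball of radius $\sqrt s$ (Raskutti *et al.*, 2011), the algorithm then gains nothing from exact sparsity. Part (b) adds that a relative squared error of $\epsilon$ requires at least $s/(4\epsilon)$ selected variables.

### 3.3. A design on which the active set doubles

We now describe the design behind theorem 2. Tridiagonal operators are the classical hard instances for Krylov methods (Nesterov, 2004). We place such an operator in a Haar basis, so that the residual covariances have constant absolute value on their support. No relative threshold can then separate relevant from irrelevant variables.

In the sequence space $l_2$, let $B_k=\{1,\ldots,2^ks\}$ and let $\phi_k$ be the indicator of $B_k$, scaled to norm 1. We call $B_0,B_1\setminus B_0,B_2\setminus B_1,\ldots$ the *levels*. The Haar vectors

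$$\psi_k=\sqrt2\,\phi_k-\phi_{k+1}=(2^{k+1}s)^{-1/2}(1_{B_k}-1_{B_{k+1}\setminus B_k}),\qquad k\geqslant0,$$

are orthonormal, and $\phi_0=\sum_{j\geqslant0}2^{-(j+1)/2}\psi_j$. Put $\gamma=3+2\sqrt2$ and $\psi_{-1}=\psi_0/\sqrt2$. Define

$$\Gamma\psi_j=\gamma(3\psi_j-\sqrt2\,\psi_{j-1}-\sqrt2\,\psi_{j+1}),\qquad j\geqslant0,\tag{1}$$

and let $\Gamma$ be the identity on the orthogonal complement of the $\psi_j$. The operator $\Gamma$ is symmetric, and its quadratic form at $\sum_jx_j\psi_j$ is $\gamma\sum_j(\sqrt2x_j-x_{j+1})^2$. Its spectrum therefore lies between $\gamma(\sqrt2-1)^2=1$ and $\gamma(\sqrt2+1)^2<34$.

Fix a depth $h\geqslant0$ and a signal size $b>0$. Let $\Sigma$ be block diagonal, equal to $\Gamma$ on $B_{h+1}\times B_{h+1}$ and to the identity on the other variables. Let $\beta=b\phi_0$, which is $s$-sparse. Vectors in the range of $\Sigma-I_p$ are supported on $B_{h+1}$ and constant on its levels, so the model has at most $h+2$ factors.

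*Proposition 1.* Run SPLS with $\Sigma$ and $\Sigma\beta$ in place of $\hat\Sigma$ and $X^{\mathrm T}Y/n$. For every $\eta\in[0,1)$ and $0\leqslant k\leqslant h$, the $k$th fit and its residual covariance vector are

$$\beta_k=b\sum_{0\leqslant j<k}2^{-(j+1)/2}(1-2^{j-k})\psi_j,\qquad g_k=\Sigma(\beta-\beta_k)=\gamma b\,2^{-(k+1)/2}\psi_k.\tag{2}$$

Moreover $A_{k+1}=B_{k+1}$ and $\|\beta-\beta_k\|^2\geqslant b^22^{-k}$.

*Proof.* Define $\beta_k$ by expression (2). Then

$$\beta-\beta_k=b\,2^{-(k+1)/2}\sum_{j\geqslant0}2^{-|j-k|/2}\psi_j .$$

The terms with $j\geqslant k$ give the norm bound. By equation (1), $\Gamma$ maps the last sum to $\gamma\psi_k$, which gives the formula for $g_k$. In particular $\Sigma\beta$ is a multiple of $\psi_0$, so the Krylov space of order $k\geqslant1$ on $B_k$ is $\mathrm{span}(\psi_0,\ldots,\psi_{k-1})$. This space contains $\beta_k$ and is orthogonal to $g_k$. Hence $\beta_k$ is the PLS fit on $B_k$ with $k$ components. Thresholding $g_k$ selects exactly $B_{k+1}$, and induction completes the proof. $\square$

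All relevant variables are found at the first step, and a least squares fit would then return $\beta$. SPLS instead doubles the active set each time that it halves the squared error. The entries of $g_k$ are of order $b2^{-k}/\sqrt s$, so in a sample they reach the noise level $\lambda$ while the squared error is still of order $b\sqrt r$. At that point a very large number of noise variables pass the threshold, and the estimator collapses towards 0.

## 4. Choosing the number of components separately from the number of steps

The loss can be removed without changing the selection rule.

*Theorem 3.* Let assumption 1 hold, let $\beta$ have at most $s$ non-zero entries and fix $\eta_0\in(0,1)$. Modify step 2(c) so that, for $k\geqslant1$, $\hat\beta_k$ uses at least $k+2L\log(1/r)$ components. There are constants $C_1$ and $C$, depending only on $L$ and $\eta_0$, such that with probability tending to 1, for all $\eta\in[\eta_0,1)$, the index $K=K(C_1\lambda)$ satisfies

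$$|A_K|\leqslant Cs\qquad\text{and}\qquad\|\hat\beta_K-\beta\|^2\leqslant Cr .$$

The number of factors does not appear. Since $\log(1/r)\leqslant\log n$, using $k+\lceil(\log n)^2\rceil$ components is sufficient for large $n$, whatever the values of $s$ and $L$. Theorems 2 and 3 together identify the coupling of the two counters as the source of the slow rate.

## 5. Discussion

SPLS is consistent for well-conditioned Gaussian designs whenever $s\log(p)/n\to0$, and it is rate optimal in the setting of a few latent factors for which it was designed. Logarithmically many factors suffice to reduce its rate to the square root of the optimum. Using few components may regularize the final fit, but during selection it leaves a bias in the residual which attracts irrelevant variables.

The results have several limits. The lower bound concerns the worst case, requires $p$ to exceed a power of $n$ and keeps the grid of thresholds fixed. Some restriction on the grid is necessary. If $\eta$ is so close to 1 that exactly one variable enters at each step, then SPLS is orthogonal matching pursuit, which is rate optimal but uses as many components as variables. We have not determined the best base of the exponential in $m$, or whether the factor $\sqrt{\log(1/r)}$ is needed when $\log p<(\log n)^4$. Finally, we have treated a univariate response and predictors that are not rescaled. The SIMPLS and false discovery rate variants of the algorithm are not covered.

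## Appendix A: Proofs of the theorems

We begin with two lemmas that are used for theorems 1 and 3. In those proofs $C$ denotes a constant that depends only on $L$ and $\eta_0$ and may change from line to line. It does not depend on the constants $C_1$ and $C_2$ until these have been fixed.

We use the following standard inequalities.

(i) For $d\leqslant n$, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2\exp(-t^2/2)$ (Davidson and Szarek, 2001).

(ii) $P(\chi^2_d>2d+3t)\leqslant\exp(-t)$ (Laurent and Massart, 2000).

(iii) If $w$ is uniform on the unit sphere of a $d$-dimensional subspace, then $P(|w_j|>t)\leqslant2\exp(-dt^2/2)$ (Ball, 1997).

*Lemma 1.* Let assumption 1 hold and let $u$ be a non-random vector. There is $c_0=c_0(L)\in(0,1)$ such that, with probability tending to 1,

$$\|\hat\Sigma_A-\Sigma_A\|\leqslant C\lambda\sqrt{|A|}\leqslant\tfrac12\qquad\text{whenever }|A|\leqslant c_0/\lambda^2,$$

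and also $\|X^{\mathrm T}f/n\|_\infty\leqslant C\lambda$, $\|Y\|^2+\|X\beta\|^2\leqslant Cn$ and $\|X(\beta-u)\|^2\leqslant2Ln\|\beta-u\|^2$.

*Proof.* For the first claim, apply inequality (i) to $X_A\Sigma_A^{-1/2}$ with $t^2=6|A|\log p$, and sum over $A$. Given $f$, each $X_j^{\mathrm T}f$ is Gaussian with variance at most $L\|f\|^2$, so a union bound gives the second claim. The others follow from the law of large numbers for $\chi_n^2$. $\square$

On this event, the eigenvalues of $\hat\Sigma_A$ lie in $[\frac12,2L]$ whenever $|A|\leqslant c_0/\lambda^2$. Define the optimization error

$$\delta_k=F(\hat\beta_k)-\min\{F(v):\mathrm{supp}(v)\subset A_k\},$$

so that $\delta_0=0$. Suppose that $|A_k|\leqslant c_0/\lambda^2$, and let $v$ be the least squares fit on $A_k$. If $q$ is a polynomial of degree at most $k$ with $q(0)=1$, then $\{I-q(\hat\Sigma_{A_k})\}v$ belongs to the Krylov space. Since $\|Xv\|\leqslant\|Y\|$, we obtain the usual conjugate gradient bound

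$$\delta_k\leqslant C\max\{q(x)^2:x\text{ is an eigenvalue of }\hat\Sigma_{A_k}\}.\tag{3}$$

The choice $q(x)=\{1-x/(2L)\}^k$ gives

$$\delta_k\leqslant C\exp\{-k/(2L)\}.\tag{4}$$

The next lemma is deterministic. It counts the selected variables.

*Lemma 2.* Let $u$ be supported on $S$, and let $\eta\geqslant\eta_0$ and $K\leqslant K(\tau)$. Let $S\cup A_{K-1}\subset U\subset S\cup A_K$, where $A_{-1}=\emptyset$, and suppose that the eigenvalues of $\hat\Sigma_U$ lie in $[\frac12,2L]$. Put

$$\nu=\|X_U^{\mathrm T}(Y-Xu)/n\|^2,\qquad N_k=|(A_{k+1}\cap U)\setminus A_k|.$$

Then, for all $k<K$ and $i\geqslant0$,

$$N_k\leqslant C\{\min(\|u\|_1/\tau,\ |A_k|+|S|)+\nu/\tau^2\},\tag{5}$$

$$\sum_{i\leqslant k<K}N_k\leqslant C\Big\{|S|+\tau^{-2}\Big(\nu+\sum_{i\leqslant k<K}\delta_k\Big)\Big\}.\tag{6}$$

If $K=K(\tau)$ and $U=S\cup A_K$, then also

$$\|\hat\beta_K-u\|^2\leqslant C\{\nu+\min(\|u\|_1\tau,\ |U|\tau^2)\}.\tag{7}$$

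*Proof.* Let $\beta^*$ be the least squares fit on $U$, so that $\|\beta^*-u\|^2\leqslant4\nu$. For any $k$ with $A_k\subset U$, put $e=\beta^*-\hat\beta_k$ and $D_k=F(\hat\beta_k)-F(\beta^*)$. Then

$$D_k=e^{\mathrm T}\hat g_k,\qquad\|e\|^2\leqslant2D_k,\qquad\|\hat g_{k,U}\|^2\leqslant2LD_k,\qquad\|\hat g_{k,A_k}\|^2\leqslant2L\delta_k .$$

The fit minimizes $F$ over a linear space, so $\hat\beta_k^{\mathrm T}\hat g_k=0$. Hence

$$D_k=u^{\mathrm T}\hat g_k+(\beta^*-u)^{\mathrm T}\hat g_k\leqslant\|u\|_1G_k+\sqrt{8L\nu D_k}.$$

Also $e=\beta^*-u$ outside $A_k\cup S$, and so

$$D_k\leqslant\sqrt{2D_k|A_k\cup S|}\,G_k+\sqrt{8L\nu D_k}.$$

These two inequalities give

$$D_k\leqslant\min(2\|u\|_1G_k,\ 4|A_k\cup S|G_k^2)+16L\nu .\tag{8}$$

Taking $k=K$ proves inequality (7).

For the rest of this proof, replace $A_K$ by $A_K\cap U$ and set $A_{K+1}=U$. Let $E_k$ be the minimum of $F-F(\beta^*)$ over vectors supported on $A_k$. Then $E_k$ is non-increasing, $E_{K+1}=0$, and $D_k=E_k+\delta_k$ for $k<K$.

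Let $J=A_{k+1}\setminus A_k$ with $k<K$. Adding $\hat g_{k,J}/(2L)$ to $\hat\beta_k$ lowers $F$ by at least $\|\hat g_{k,J}\|^2/(2L)$. Therefore

$$\eta_0^2N_kG_k^2\leqslant2L(D_k-E_{k+1})=2L(E_k-E_{k+1}+\delta_k).\tag{9}$$

As $G_k>\tau$, inequalities (8) and (9) imply inequality (5).

To prove inequality (6), we divide the steps into three kinds. If $E_k\leqslant48L\delta_k$, then $N_k\leqslant C\delta_k/\tau^2$ by inequality (9). The steps with $E_k\leqslant96L\nu$ form a final segment, on which inequality (9) telescopes, so they contribute at most $C(\nu+\sum_k\delta_k)/\tau^2$. Call the remaining steps *regular*.

For regular $k$, let $l=l(k)\leqslant K+1$ be the first index with $E_l\leqslant E_k/(48L)$, and put $H_k=S\cap(A_l\setminus A_k)$. On $U\setminus(A_k\cup H_k)$ we have $e=\beta^*$, and each index of this set lies outside $A_l$ or outside $S$. The squared norm of $e$ on this set is thus at most $2E_l+4\nu$. Splitting $e^{\mathrm T}\hat g_k$ over $A_k$, $H_k$ and this set, we obtain

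$$\sqrt{D_k}\leqslant2\sqrt{L\delta_k}+\sqrt{2|H_k|}\,G_k+\sqrt{2L(2E_l+4\nu)} .$$

It follows that

$$E_k\leqslant D_k\leqslant12L\delta_k+6|H_k|G_k^2+12LE_l+24L\nu\leqslant\tfrac34E_k+6|H_k|G_k^2 .$$

Hence $E_k\leqslant24|H_k|G_k^2$, and inequality (9) gives

$$N_k\leqslant C\{|H_k|(1-E_{k+1}/E_k)+\delta_k/\tau^2\}.$$

Fix $j\in S$, and let $t$ be the index with $j\in A_t\setminus A_{t-1}$. If $j\in H_k$, then $k<t\leqslant l(k)$, and so $E_k<48LE_{t-1}$. We bound $1-E_{k+1}/E_k$ by 1 for $k=t-1$ and by $\log(E_k/E_{k+1})$ for smaller $k$. By telescoping,

$$\sum_{k\text{ regular}:\,j\in H_k}(1-E_{k+1}/E_k)\leqslant1+\log(48L).$$

Summing over $j\in S$ proves inequality (6). $\square$

We shall apply lemma 2 by *truncating at size $M$*. Suppose that $|S|<M\leqslant|S\cup A_{K(\tau)}|$. Let $K$ be the first index with $|S\cup A_K|\geqslant M$, and choose $U$ as in the lemma with $|U|=M$. Then $M\leqslant|S|+\sum_{k<K}N_k$. On the event of lemma 1, the eigenvalue condition holds if $M\lambda^2\leqslant c_0$. If the resulting bounds are contradictory, we conclude that $|S\cup A_{K(\tau)}|<M$.

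### A.1. Proof of theorem 1

We work on the event of lemma 1. Put $\ell=\log(1/r)$ and $k_0=\lceil2L\ell\rceil$. By inequality (4), $\sum_{k_0\leqslant k<K}\delta_k\leqslant Cr$ in every application of lemma 2 below.

*Part (a).* Let $M_0=\lceil\sqrt s/\lambda\rceil$, so that $s\leqslant M_0$ and $\sqrt r\leqslant M_0\lambda^2\leqslant2\sqrt r$. Let $S$ index the $\min(M_0,p)$ largest entries of $\beta$ in absolute value, and let $u$ be the restriction of $\beta$ to $S$. Then $\|u\|_1\leqslant\sqrt s$ and $\|\beta-u\|^2\leqslant s/M_0\leqslant\sqrt r$. Consequently

$$\nu\leqslant2\|X_U^{\mathrm T}f/n\|^2+C\sqrt r\leqslant C(|U|+M_0)\lambda^2 .\tag{10}$$

Take $\tau=C_1\lambda\sqrt\ell$ and $M=\lceil C_2M_0\sqrt\ell\rceil$, where $C_1,C_2\geqslant2$. Then $M\lambda^2\to0$. Truncate at size $M$, and use inequality (5) for $k<k_0$ and inequality (6) with $i=k_0$. This gives

$$M\leqslant CM_0+C\ell(\sqrt s/\tau+M\lambda^2/\tau^2)+Cr/\tau^2\leqslant CM_0\sqrt\ell+CM/C_1^2 ,$$

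which is false for sufficiently large $C_1$ and $C_2$. Hence $|S\cup A_{K(\tau)}|<M$. By inequality (7),

$$\|\hat\beta_{K(\tau)}-\beta\|^2\leqslant C(M\lambda^2+\sqrt s\,\tau+\sqrt r)=O(\sqrt{r\ell}).$$

*Part (b).* Keep $S$ and $u$. Take $\tau=C_1\lambda$, $M_1=\lceil C_2\ell M_0\rceil$, $M_2=\lceil C_2M_0\rceil$ and $k_1=\min\{k_0,K(\tau)\}$. Note that $(M_1+M_2)\lambda^2\to0$. We claim that, if $C_1$ is sufficiently large, then with probability tending to 1 and for all $\eta\geqslant\eta_0$,

$$\|X_A^{\mathrm T}f/n\|^2\leqslant\sqrt r\qquad\text{whenever }k<k_1,\ A_k\subset A\subset A_{k+1}\text{ and }|A|\leqslant M_1 .\tag{11}$$

To prove this, we show that all such sets belong to a small family that depends only on $X$. If $|A_k|\leqslant M_1$, then $\|X\hat\beta_k\|\leqslant\|Y\|$ implies that $\|\hat\beta_k\|\leqslant C'$ for a constant $C'=C'(L)\geqslant1$. For $v$ with $\|v\|\leqslant C'$ and at most $M_1$ non-zero entries, define

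$$\mathcal P(v)=\{j:|X_j^{\mathrm T}X(\beta-v)/n|\geqslant\eta_0\tau/2\}.$$

If $\mathcal P(v)$ had a subset $P$ of size $\lfloor c_0/\lambda^2\rfloor$, then

$$c_0\eta_0^2C_1^2/8\leqslant\|X_P^{\mathrm T}X(\beta-v)/n\|^2\leqslant2L\|X(\beta-v)\|^2/n\leqslant C .$$

For large $C_1$ this is impossible, so $|\mathcal P(v)|\leqslant n$.

For each index set of size at most $M_1$, fix a $1/n$-net, with at most $(3C'n)^{M_1}$ points, of the ball of radius $C'$ on that set. Let $v$ be a point of the net for $A_k$ that is nearest to $\hat\beta_k$. Then $\|\hat g_k-\hat\Sigma(\beta-v)\|_\infty\leqslant C\lambda$. As $G_k>\tau$, we have $A_{k+1}\setminus A_k\subset\mathcal P(v)$ for large $C_1$.

Given $X$ and $A_k$, there are thus at most $\{3C'n(n+1)\}^{M_1}$ possibilities for $A$. Iterating over $k<k_0$ produces a family that is determined by $X$. The logarithm of its size is $O(k_0M_1\log n)=O\{M_0(\log n)^3\}$. Given $X$, each $\|X_A^{\mathrm T}f/n\|^2$ is stochastically smaller than $2L\chi^2_{|A|}/n$. By inequality (ii), with probability tending to 1 the maximum over the family is $O\{M_0(\log n)^3/n\}$. This is $o(\sqrt r)$ because $\log p\geqslant(\log n)^4$, which proves claim (11).

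Now suppose that $|S\cup A_{k_1}|\geqslant M_1$, and truncate at size $M_1$. Claim (11) and the first inequality in expression (10) give $\nu\leqslant CM_0\lambda^2$. Inequality (5) then gives $M_1\leqslant C\ell M_0$, which is false for large $C_2$. Thus $|S\cup A_{k_1}|<M_1$, and $\|X_{A_{k_1}}^{\mathrm T}f/n\|^2\leqslant\sqrt r$.

Next suppose that at least $M_2$ indices outside $S\cup A_{k_1}$ enter by step $K(\tau)$. Then $k_1=k_0$. Truncating at size $|S\cup A_{k_1}|+M_2$, we have $\nu\leqslant CM_2\lambda^2$. Inequality (6) gives $M_2\leqslant CM_0+CM_2/C_1^2$, which is false for large $C_1$ and $C_2$.

Therefore $\nu=O(\sqrt r)$ for $U=S\cup A_{K(\tau)}$, and inequality (7) proves part (b).

*Part (c).* Take $u=\beta$ and $S=\mathrm{supp}(\beta)$, so that $\nu\leqslant C|U|\lambda^2$. Let $|A|\leqslant M\leqslant c_0/\lambda^2$. The matrix $\Sigma_A$ has at most $m+1$ distinct eigenvalues. List them as $x_1,\ldots,x_{m+1}$, with repetitions if necessary, and put $q(x)=\prod_i(1-x/x_i)$. Each eigenvalue $x$ of $\hat\Sigma_A$ is within $C\lambda\sqrt M$ of some $x_i$, and so

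$$|q(x)|\leqslant\varrho:=C(2L)^m\lambda\sqrt M .$$

If $\varrho\leqslant\frac12$, then inequality (3), applied to the powers of $q$, gives $\sum_{m<k<K}\delta_k\leqslant C(m+1)\varrho^2$.

Truncate at size $M$. By inequality (5), the quantity $|A_k\cap U|+s+\nu/\tau^2$ grows by at most a constant factor at each step. Use this for the first $m+1$ steps, and inequality (6) afterwards. For an integer $C_3=C_3(L,\eta_0)\geqslant2$ we obtain

$$M\leqslant C_3^{m+1}(s+M\lambda^2/\tau^2).$$

This is false for $M=2C_3^{m+1}s$ and $\tau^2=4C_3^{m+1}\lambda^2$. With these choices, the requirements $M\lambda^2\leqslant c_0$ and $\varrho\leqslant\frac12$ hold if $C_4^{m+1}r\leqslant1$, for a suitable $C_4=C_4(L,\eta_0)$. In that case inequality (7) bounds the squared error by $CM\tau^2\leqslant CC_3^{2(m+1)}r$. Otherwise $K=0$ gives squared error at most $1<C_4^{m+1}r$. $\square$

### A.2. Proof of theorem 2

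In this section $C$ denotes an absolute constant. Choose $\theta\in(\frac12,1)$ such that $\theta\eta2^i\neq1$ for all $\eta\in\mathcal H$ and all integers $i\geqslant0$. Then choose a sufficiently small $\epsilon>0$ such that

$$\eta\leqslant1-10\epsilon\quad\text{and}\quad|\theta\eta2^i-1|\geqslant10\epsilon\qquad\text{for all such }\eta\text{ and }i.\tag{12}$$

We use the design of Section 3.3 with

$$h=\min\{m-2,\lfloor\log_2(\epsilon^2/\sqrt r)\rfloor\},\qquad b=\theta2^{h+1}\sqrt{2r}/\gamma .$$

For large $n$ we have $0\leqslant h\leqslant\log_2n$, $b\leqslant\epsilon^2$ and $|B_{h+1}|\leqslant n$. Assumption 1 and condition 1 hold. With $\Lambda=\sqrt2\lambda$, the non-zero entries of $g_k$ have absolute value

$$T_k=\theta2^{h-k}\Lambda .$$

Put $\zeta=\sqrt{\log n/\log p}$. Since $\zeta\leqslant a^{-1/2}$, we can make $\zeta$ as small as we wish by the choice of $a$.

Let $\tilde\beta_k$ be the sample PLS fit on the fixed set $B_k$ with $k$ components, and let $\tilde\beta_0=0$. Put $R_k=Y-X\tilde\beta_k$ and $\tilde g_k=X^{\mathrm T}R_k/n$. These quantities do not depend on $\eta$.

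*Lemma 3.* If $a$ is sufficiently large, then with probability tending to 1, for all $0\leqslant k\leqslant h$,

$$\|\tilde\beta_k-\beta_k\|\leqslant C\zeta b2^{-k/2},\qquad\max_{j\in B_{h+1}}|\tilde g_{k,j}-g_{k,j}|\leqslant C\zeta\lambda,\qquad\big|\|R_k\|/\sqrt n-1\big|\leqslant\epsilon .$$

*Proof.* Note that $\zeta\lambda=\sqrt{\log(n)/n}$. For $k=0$ the first claim is trivial. The second follows from Bernstein's inequality for products of Gaussian variables and a union bound over $B_{h+1}$.

Fix $1\leqslant k\leqslant h$, and put $A=B_k$ and $\omega=\sqrt{(|A|+\log n)/n}$. Each exceptional event for this $k$ will have probability $O(1/n)$, so we may take a union bound over $k$. Inequality (i), applied to $(X_A\Sigma_A^{-1/2},f)$, gives

$$\|\hat\Sigma_A-\Sigma_A\|+\|X_A^{\mathrm T}f/n\|\leqslant C\omega .$$

Put $\xi=\omega/b$. By the definition of $b$,

$$\omega\leqslant C\zeta2^{k/2}\sqrt r,\qquad\omega\leqslant\xi\leqslant C\zeta2^{-k/2},\qquad k^3\xi\leqslant C\zeta .\tag{13}$$

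In particular, for small $\zeta$ the eigenvalues of $\hat\Sigma_A$ lie in $[\frac12,2L]$.

*Step 1: the Krylov basis.* Let $W=(3I-\Sigma_A/\gamma)/(2\sqrt2)$, and define $\hat W$ similarly from $\hat\Sigma_A$. Then $\|W\|\leqslant1$ and $\|\hat W-W\|\leqslant C\xi$. Let $v_j$ be the restriction of $\psi_j$ to $A$. By equation (1), $v_{j+1}=2Wv_j-v_{j-1}$ for $0\leqslant j<k$. Define

$$\hat v_0=\frac{\sqrt2\,X_A^{\mathrm T}Y}{n\gamma b},\qquad\hat v_{-1}=\hat v_0/\sqrt2,\qquad\hat v_{j+1}=2\hat W\hat v_j-\hat v_{j-1}.$$

The vectors $\hat v_0,\ldots,\hat v_{k-1}$ span the sample Krylov space. The differences $d_j=\hat v_j-v_j$ satisfy $\|d_0\|+\|d_{-1}\|\leqslant C\xi$ and

$$d_j=P_j(\hat W)d_0-P_{j-1}(\hat W)d_{-1}+2\sum_{i=0}^{j-1}P_{j-1-i}(\hat W)(\hat W-W)v_i ,$$

where $P_j$ is the Chebyshev polynomial of the second kind and $P_{-1}=0$. For $|x|\leqslant1+y$ with $y\geqslant0$ we have $|P_j(x)|\leqslant(j+1)\exp(j\sqrt{2y})$. By expression (13), therefore,

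$$\|d_j\|\leqslant C(j+1)^2\xi,\qquad0\leqslant j\leqslant k.\tag{14}$$

*Step 2: the fit.* Let $\bar\beta$ be obtained by replacing each $\psi_j$ by $\hat v_j$ in formula (2) for $\beta_k$. By inequality (14), $\|\bar\beta-\beta_k\|\leqslant Cb\xi=C\omega$. The two recurrences have the same coefficients, so

$$X_A^{\mathrm T}Y/n-\hat\Sigma_A\bar\beta=t\hat v_k,\qquad t=\gamma b2^{-(k+1)/2}.$$

Let $V=(v_0,\ldots,v_{k-1})$ and $\hat V=(\hat v_0,\ldots,\hat v_{k-1})$. The normal equations give

$$\tilde\beta_k-\bar\beta=t\hat V(\hat V^{\mathrm T}\hat\Sigma_A\hat V)^{-1}\hat V^{\mathrm T}\hat v_k .$$

The columns of $V$ are orthonormal and orthogonal to $v_k=\phi_k/\sqrt2$. Also $\|\hat V-V\|\leqslant Ck^3\xi\leqslant\frac12$ for small $\zeta$. Hence $\|\tilde\beta_k-\bar\beta\|\leqslant Ctk^3\xi$.

Write $\Delta=\tilde g_k-g_k$, so that $\Delta_A=td_k-\hat\Sigma_A(\tilde\beta_k-\bar\beta)$. Since $tk^3\xi\leqslant C\min(\omega,t)$, we obtain

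$$\|\tilde\beta_k-\beta_k\|\leqslant C\omega,\qquad\|\Delta_A\|\leqslant C\omega,\qquad\|\tilde g_{k,A}\|\leqslant Ct .$$

Together with expression (13), this proves the first claim.

*Step 3: co-ordinates in $A$.* Decompose $\Delta_A$ orthogonally along $\psi_0,\ldots,\psi_{k-1}$, $\phi_k$ and the space $\mathcal Z$ of vectors on $A$ that sum to 0 on each level.

For $j<k$ we have $\hat v_j^{\mathrm T}\tilde g_{k,A}=0$ and $\psi_j^{\mathrm T}g_k=0$. Thus

$$|\psi_j^{\mathrm T}\Delta_A|=|d_j^{\mathrm T}\tilde g_{k,A}|\leqslant C(j+1)^2\xi t\leqslant C(j+1)^2\zeta\sqrt r .$$

As $\|\psi_j\|_\infty=(2^{j+1}s)^{-1/2}$, these components together contribute at most $C\zeta\lambda$ to $\|\Delta_A\|_\infty$. The component along $\phi_k$ contributes at most $C\omega/\sqrt{|A|}\leqslant C\zeta\lambda$.

Let $Q$ be an orthogonal map of $\mathbb R^A$ that fixes $\mathcal Z^\perp$ pointwise. Since $\Sigma_A$ is the identity on $\mathcal Z$ and $\beta\in\mathcal Z^\perp$, the pair $(X_AQ,Y)$ has the same law as $(X_A,Y)$. PLS is orthogonally equivariant, so the component of $\Delta_A$ in $\mathcal Z$ has a spherically symmetric law. The dimension $|A|-k-1$ of $\mathcal Z$ is either 0 or at least $|A|/4$. By inequality (iii), every entry of this component is bounded in absolute value by

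$$C\omega\min\{1,\sqrt{\log(n)/|A|}\}\leqslant C\zeta\lambda .$$

*Step 4: co-ordinates in $B_{h+1}\setminus A$.* For such an index $j$, write $X_j=X_A\alpha_j+Z_j$, where $\alpha_j=\Sigma_A^{-1}\Sigma_{A,j}$. The vector $Z_j$ is independent of $(X_A,f)$ and has independent centred Gaussian entries of variance at most $L$. Then

$$\Delta_j=\alpha_j^{\mathrm T}\Delta_A+Z_j^{\mathrm T}R_k/n .$$

The column $\Sigma_{A,j}$ is the same for all indices in the level of $j$, and that level has at least $|A|$ elements. Hence $\|\alpha_j\|\leqslant\|\Sigma_{A,j}\|\leqslant L/\sqrt{|A|}$, and the first term is at most $C\zeta\lambda$ in absolute value.

By the first claim, $\|R_k-f\|\leqslant C\sqrt n\|\beta-\tilde\beta_k\|\leqslant C\epsilon^2\sqrt n$, and the same bound holds for $k=0$. Since $\|f\|/\sqrt n\to1$ in probability, the third claim follows for small $\epsilon$. Given $(X_A,f)$, the term $Z_j^{\mathrm T}R_k/n$ is therefore Gaussian with variance at most $C/n$. A union bound over at most $n$ indices completes the proof of the second claim. $\square$

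We next consider the variables outside $B_{h+1}$, of which there are at least $p/2$. Given $(X_{B_{h+1}},f)$, their entries of $\tilde g_k$ are independent $\mathcal N(0,\|R_k\|^2/n^2)$ variables. By lemma 3 and the Gaussian tail bounds, for large $p$ the conditional probabilities satisfy

$$P\{|\tilde g_{k,j}|>(1+2\epsilon)\Lambda\}\leqslant2p^{-1-\epsilon},\qquad P\{|\tilde g_{k,j}|>(1-2\epsilon)\Lambda\}\geqslant8p^{\epsilon-1}.$$

Take $a\geqslant3/\epsilon$. By a union bound and the binomial lower tail bound, with probability tending to 1 the following holds for every $k\leqslant h$: none of these entries exceeds $(1+2\epsilon)\Lambda$ in absolute value, and at least $n^3$ of them exceed $(1-2\epsilon)\Lambda$. Let $I_k$ consist of the first $n^3$ such indices.

We show that the selection of $I_k$ ruins every later fit. Condition also on $\tilde g_k$, and use an orthonormal basis of $\mathbb R^n$ that starts with $R_k/\|R_k\|$. In this basis, the first column of $X_{I_k}^{\mathrm T}$ is fixed and has entries of absolute value at least 1. The other columns have independent standard Gaussian entries.

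Shrinking the first column to norm $n^{3/2}$ cannot increase the smallest singular value. After this shrinkage, the Gram matrix divided by $n^3$ has expected squared Frobenius distance at most $2/n$ from the identity. By Markov's inequality, all eigenvalues of $X_{I_k}X_{I_k}^{\mathrm T}$ are at least $n^3/2$, except with probability $8/n$. We may therefore assume this for all $k\leqslant h$.

If $A\supset I_k$, then any PLS fit $v$ on $A$ lies in the row space of $X_A$ and satisfies $\|X_Av\|\leqslant\|Y\|\leqslant2\sqrt n$. Hence, whatever the number of components,

$$\|v\|\leqslant3/n\leqslant b/2\tag{15}$$

for large $n$.

We can now follow the algorithm for any $\eta\in\mathcal H$. Take $a$ so large that the first two bounds of lemma 3 are at most $b2^{-k/2}/2$ and $\epsilon\Lambda/2$ respectively. Note that $\epsilon\Lambda/2\leqslant\epsilon T_k$. Suppose that $\hat\beta_k=\tilde\beta_k$ and $A_k\subset B_k$, as is true for $k=0$. By condition (12) there are two cases.

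*Case 1*: $\eta T_k\geqslant(1+10\epsilon)\Lambda$. Then $k<h$, because $T_h<\Lambda$. Also $(1-\epsilon)T_k\leqslant G_k\leqslant(1+\epsilon)T_k$, and so

$$(1+2\epsilon)\Lambda<\eta G_k<(1-\epsilon)T_k .$$

Exactly the variables in $B_{k+1}$ pass the threshold. Thus $A_{k+1}=B_{k+1}$ and $\hat\beta_{k+1}=\tilde\beta_{k+1}$.

*Case 2*: $\eta T_k\leqslant(1-10\epsilon)\Lambda$. Then

$$\eta G_k\leqslant\max\{(1+\epsilon)\eta T_k,\ (1+2\epsilon)\eta\Lambda\}\leqslant(1-2\epsilon)\Lambda .$$

Thus $A_K\supset I_k$ for all $K>k$.

Case 2 first occurs at some $k^*\leqslant h$. For $K\leqslant k^*$, proposition 1 and lemma 3 give $\|\hat\beta_K-\beta\|^2\geqslant b^22^{-K}/4$, and $|A_K|=2^Ks$ if $K\geqslant1$. For $K>k^*$, inequality (15) gives $\|\hat\beta_K-\beta\|^2\geqslant b^2/4$, and $|A_K|\geqslant n^3\geqslant s$. This proves part (b). In both ranges,

$$\|\hat\beta_K-\beta\|^2\geqslant b^22^{-h}/4=2\theta^2\gamma^{-2}2^hr\geqslant c\min(2^mr,\sqrt r),$$

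which proves part (a). $\square$

### A.3. Proof of theorem 3

The proof of lemma 2 uses only two properties of the fit: it is supported on $A_k$, and $\hat\beta_k^{\mathrm T}\hat g_k=0$. The lemma therefore applies to the modified algorithm. With the additional components, inequality (4) becomes $\delta_k\leqslant Cr\exp\{-k/(2L)\}$, so that $\sum_{k<K}\delta_k\leqslant Cr$.

Take $u=\beta$, $S=\mathrm{supp}(\beta)$, $\tau=C_1\lambda$ and $M=\lceil C_2s\rceil$. Then $M\lambda^2\to0$. On the event of lemma 1, truncation at size $M$ gives $\nu\leqslant CM\lambda^2$, and inequality (6) with $i=0$ gives $M\leqslant Cs+CM/C_1^2$. This is false for large $C_1$ and $C_2$. Hence $|S\cup A_{K(\tau)}|<M$, and inequality (7) bounds the squared error by $CM\tau^2=O(r)$. $\square$
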